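\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\def\P{\mathbb P}\def\E{\mathbb E}\def\R{\mathbb R}
\def\D{\mathcal D}\def\G{\mathcal G}\def\I{\mathcal I}\def\Q{\mathcal Q}
\def\CI{\mathrm{CI}}\def\Vs{V_{\rm stat}}\def\Vp{V_{\rm poly}}

\begin{document}
\title{\bf Statistical and computational efficiency bounds for high-dimensional rank-based inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased convoluted rank regression yields confidence intervals in sparse linear models without moment conditions, and these can be much shorter than least squares intervals. Its theory covers sparsity up to about $n^{1/4}$. In this paper, we determine how much of the gain survives at sparsity $n^\gamma$, $\gamma<1$, for sub-Gaussian predictors. Let $(m-1)/m<\gamma<m/(m+1)$, and let $B_m$ be the $m$th Bhattacharyya bound of the error density, so that $B_1$ is the Cram\'er--Rao bound. We first construct, in polynomial time and without knowing the error law, simultaneous confidence intervals with variance factor $B_m$. We then prove that, under the planted clique hypothesis, no honest polynomial-time interval does better, even at designs where the predictor of interest is independent of the others. With unrestricted computation and $m\ge2$, the optimal factor at those designs is exactly $B_{m-1}$. A computational--statistical gap thus appears in the asymptotic variance, although the rate is $n^{-1/2}$ on both sides. With unlabeled predictors, the ratio of the two variances can be arbitrarily large. Finally, for logistic and Student errors both bounds increase to the error variance as $\gamma\to1$. In particular, root-$n$ inference under Cauchy errors is impossible at sparsity $n^{1-o(1)}$.
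\end{abstract}

\noindent{\it Keywords:} Bhattacharyya bound, convoluted rank regression, debiased method, planted clique, simultaneous inference.

\section{Introduction}

Regression data with many predictors often have errors that are far from normal. Robust losses protect against such errors, and they can also be more efficient than least squares. Wang et al.\ (2020) developed penalized rank regression for this purpose, and Zhou et al.\ (2024) smoothed its loss by convolution to ease the computation. For inference, Loh (2021) debiased the Huber estimator, and Yan et al.\ (2023) debiased the convoluted quantile estimator. Cai et al.\ (2024) debiased convoluted rank regression under sub-Gaussian predictors and obtained simultaneous confidence intervals with no moment condition on the errors. They also compared these methods by asymptotic relative efficiency (ARE).

Such comparisons presume that the model is very sparse. Cai et al.\ (2024) require $s^2\log^3p=o(\sqrt n)$, where $s$ is the sparsity, $p$ the dimension and $n$ the sample size. Least squares does not need this. When the precision matrix is known or sufficiently sparse, it permits root-$n$ inference for $s$ almost as large as $n$ (Cai and Guo, 2017; Javanmard and Montanari, 2018). A nonlinear score, however, creates bias terms of every order in the error of the initial estimator. Stein's identity handles them for Gaussian predictors (Bellec et al., 2022), but it is unavailable for sub-Gaussian ones. In this paper, we ask which asymptotic variance can be attained at a given sparsity, and whether it can be attained by a computationally feasible method.

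Several lines of work bear on these questions. Efficiency bounds for very sparse models were given by Jankov\'a and van de Geer (2018). Adaptation to the error law goes back to Bickel (1982); see Tu et al.\ (2026) for optimal rank scores. Scores that are insensitive to a nuisance parameter to higher order were developed by Waterman and Lindsay (1996), Mackey et al.\ (2018) and Bonhomme et al.\ (2024), and our estimator uses their idea. Escanciano and Terschuur (2026) studied the variance cost of second-order orthogonality, and Jin et al.\ (2025) gave structure-agnostic lower bounds on rates. On the computational side, Berthet and Rigollet (2013), Gao et al.\ (2017), Brennan et al.\ (2018) and Brennan and Bresler (2020) reduced the planted clique problem to sparse statistical problems. Xie and Huang (2026) gave evidence of a computational barrier for testing linear functionals in sparse regression.

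The present results differ from these in two respects. First, the barriers just mentioned concern rates or detection thresholds. Here the rate is parametric with or without a time constraint, and the barrier lies in the limiting variance, which we identify exactly. We know of no earlier result of this kind under a standard hardness hypothesis. Second, an exact constant requires a reduction that reproduces a prescribed non-Gaussian error law, independent of the predictors, in total variation. We obtain one by combining the Gaussian rotations of Brennan and Bresler (2020) with a sparse random matrix that matches posterior moments. Hiding a non-Gaussian direction and matching moments are devices familiar from Diakonikolas et al.\ (2017).

Our contributions are as follows.
\begin{itemize}
\item Firstly, we introduce a higher-order debiased estimator based on reweighted convoluted rank scores. We establish its Bahadur representation and a valid bootstrap for sparsity $n^\gamma$ with $\gamma<1$.
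\item Secondly, we prove under the planted clique hypothesis that its variance is the smallest attainable in polynomial time. We also find the optimum without a time constraint, which can be strictly smaller.
\item Thirdly, we compute these bounds for standard error laws and show that the advantage over least squares disappears as $\gamma\to1$.
\end{itemize}

Section \ref{sec2} introduces the estimator. Section \ref{sec3} treats simultaneous inference and contains the main result, Theorem \ref{main}. Section \ref{sec4} concludes. All proofs are in the Supplementary Material that follows it.

\textbf{Notations:} We write $\|\cdot\|_q$ for the $\ell_q$ norm, $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. For an index set $\G$, let $\|\bm a\|_\G=\max_{j\in\G}|a_j|$. The $j$th coordinate vector is $\bm e_j$, and $\bm 1_S$ is the indicator vector of $S$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $z=\Phi^{-1}(1-\alpha/2)$ for a fixed $\alpha\in(0,1)$. The class $\mathcal C$ consists of the bounded smooth functions on $\R$ all of whose derivatives are bounded. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

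\section{Higher-order debiased convoluted rank estimator}\label{sec2}

Consider i.i.d.\ observations from the model
\[
Y_i=\bm X_i^\top\bm\beta^*+\epsilon_i,\qquad i=1,\ldots,n,
\]
where $\epsilon_i\sim F$ is independent of $\bm X_i\in\R^p$. Let $\mathbf\Sigma$ be the covariance matrix of $\bm X_i$, let $\mathbf\Omega=\mathbf\Sigma^{-1}$ have rows $\bm\omega_j^\top$, and let $\G$ index the coefficients of interest. We use the convoluted rank loss with Gaussian kernel,
\[
L_h(u)=\int|u-hv|\phi(v)\,dv,\qquad L_h'(u)=2\Phi(u/h)-1.
\]

To first order, the debiased estimator of Cai et al.\ (2024) is an average of $\mathbf\Omega\bm X_i\psi_h(\epsilon_i)$, where $\psi_h(x)=\E L_h'(x-\epsilon_2)/\E L_h''(\epsilon_1-\epsilon_2)$. Since $\epsilon_1-\epsilon_2$ is symmetric and $L_h'''$ is odd, $\E\psi_h''(\epsilon)=0$ for every $F$. Pairwise differencing therefore removes the quadratic bias term automatically. This suggests removing further terms, at the smallest possible variance:
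\begin{equation}\label{Bk}
B_k=\inf\big\{\E\psi^2(\epsilon):\ \psi\in\mathcal C,\ \E\psi'(\epsilon)=1,\ \E\psi^{(l)}(\epsilon)=0\text{ for }2\le l\le k\big\}.
\end{equation}
If $F$ has Fisher information $\I$, then $1/\I=B_1\le B_2\le\cdots$, and each $B_k$ is finite. For a sufficiently smooth density $f$, $B_k$ is the first diagonal entry of the inverse Gram matrix of $f'/f,\ldots,f^{(k)}/f$ in $L^2(F)$. This is the $k$th bound of Bhattacharyya (1946) for a location parameter.

We now define the estimator of order $k$, for $1\le k\le m$, with $m$ as in (A3) below. Put $\Lambda=\lceil\log n\rceil$. Split the sample into $\D_1,\D_2,\D_3$, of sizes $n_1=n_2=\lfloor n/\Lambda\rfloor$ and $n_3=n-2n_1$. On $\D_1$, minimize
\begin{equation}\label{pilot}
\frac1{n_1(n_1-1)}\sum_{i\ne j}L_1\big(Y_i-Y_j-(\bm X_i-\bm X_j)^\top\bm\beta\big)+\lambda\|\bm\beta\|_1,\qquad\lambda=\Lambda\sqrt{\log p/n}.
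\end{equation}
Let $\widehat{\bm\beta}$ retain the $s$ entries of the minimizer that are largest in absolute value, and put $\widehat\epsilon_i=Y_i-\bm X_i^\top\widehat{\bm\beta}$.

The score $\psi_h$ averages translates of $L_h'$. We instead choose their weights from the data. Let $u_0=1$, and let $u_1,u_2,\ldots$ enumerate the functions $L_h'(\cdot-t)$ with rational $h>0$ and $t$. Each is scaled so that its derivatives of orders $0,\ldots,m+1$ are bounded by one. Let $\mathcal T_n=\{\sum_{l\le\Lambda}a_lu_l:\sum|a_l|\le\Lambda\}$, and let $\widehat\psi_k$ solve the convex quadratic program
\begin{equation}\label{score}
\min_{\psi\in\mathcal T_n}\sum_{i\in\D_2}\psi^2(\widehat\epsilon_i)\quad\text{s.t.}\quad\frac1{n_2}\sum_{i\in\D_2}\psi^{(l)}(\widehat\epsilon_i)=\mathbf 1\{l=1\},\quad1\le l\le k.
\end{equation}
If the program is infeasible, set $\widehat\psi_k=0$. Given estimators $\widehat{\bm\omega}_j$ computed from $\D_1$, the debiased estimator is
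\[
\widetilde\beta_j=\widehat\beta_j+\frac1{n_3}\sum_{i\in\D_3}\xi_{ij},\qquad\xi_{ij}=\widehat{\bm\omega}_j^\top\bm X_i\,\widehat\psi_k(\widehat\epsilon_i).
\]

We work under the following assumptions.
\begin{itemize}
\item[(A1)] For a fixed $v_0\ge2$, we have $\E\bm X_i=\bm0$, $\sup_{\|\bm v\|_2=1}\|\bm v^\top\bm X_i\|_{\psi_2}\le v_0$ and $\lambda_{\min}(\mathbf\Sigma)\ge1/v_0$.
\item[(A2)] $F$ is fixed and has an absolutely continuous density $f$ with $\I=\int f'^2/f<\infty$.
\item[(A3)] $\|\bm\beta^*\|_0\le s=\lfloor n^\gamma\rfloor$, where $(m-1)/m<\gamma<m/(m+1)$ for an integer $m\ge1$. Moreover, $p\ge n$ and $\log p=n^{o(1)}$.
\item[(B1)] With probability tending to one, $\max_{j\in\G}\|\widehat{\bm\omega}_j-\bm\omega_j\|_2\le a_n$, where $a_n=n^{-\gamma/2-c}$ for some $c>0$.
\end{itemize}
Assumption (A2) requires neither moments nor symmetry. Assumption (B1) is trivial when the relevant rows of $\mathbf\Omega$ are known. If the rows of $\mathbf\Omega$ lie in a fixed $\ell_q$ ball with $0\le q<1$, the estimator of Cai et al.\ (2011) has row-wise error $n^{-1/2+q/4+o(1)}$. Then (B1) holds for $\gamma<1-q/2$.

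\begin{theorem}\label{bahadur}
Suppose (A1)--(A3) and (B1) hold, and take $k=m$. Then, for some $c>0$,
\[
\Big\|\widetilde{\bm\beta}-\bm\beta^*-\frac1{n_3}\sum_{i\in\D_3}\mathbf\Omega\bm X_i\widehat\psi_m(\epsilon_i)\Big\|_\G=O_p(n^{-1/2-c}),\qquad\widehat V_m:=\int\widehat\psi_m^2\,dF\xrightarrow{\P}B_m.
\]
Both statements are uniform in $\bm\beta^*$ and in the law of the predictors.
\end{theorem}

For $\gamma<1/2$ the estimator attains the Cram\'er--Rao bound. Beyond that range it remains root-$n$ consistent, and its variance factor moves from $B_{m-1}$ to $B_m$ when $\gamma$ crosses $(m-1)/m$.

\section{Simultaneous inference and efficiency bounds}\label{sec3}

\subsection{Gaussian approximation and bootstrap}

Let $g_i$ be independent standard normal multipliers, and let $\bar{\bm\xi}$ be the average of $\bm\xi_i=(\xi_{ij})_{j\in\G}$ over $\D_3$. Put $\bm T_{boot}=n_3^{-1/2}\sum_{i\in\D_3}g_i(\bm\xi_i-\bar{\bm\xi})$. Denote by $Q_{1-\alpha}$ the $(1-\alpha)$ quantile of $\|\bm T_{boot}\|_\G$ given the data.

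\begin{theorem}\label{boot}
Under the conditions of Theorem \ref{bahadur}, consider the law of $\sqrt{n_3}\|\widetilde{\bm\beta}-\bm\beta^*\|_\G$ given $\D_1,\D_2$, and the law of $\|\bm T_{boot}\|_\G$ given all the data. Each is within Kolmogorov distance $o_p(1)$ of the law of $\|N(\bm0,\widehat V_m\mathbf\Omega)\|_\G$. Hence the intervals $\widetilde\beta_j\pm Q_{1-\alpha}/\sqrt{n_3}$, $j\in\G$, have simultaneous coverage tending to $1-\alpha$. For $\G=\{j\}$ the half-length is $\{1+o_p(1)\}z\sqrt{B_m\Omega_{jj}/n}$. These statements are uniform as in Theorem \ref{bahadur}.
\end{theorem}

\subsection{Statistical and computational efficiency bounds}

We next ask whether $B_m$ can be improved. We take a single coefficient and remove the difficulty of estimating $\mathbf\Omega$. Let $\Q$ be the class of predictor laws satisfying (A1) with $\mathbf\Sigma\bm e_1=\bm e_1$, so that $\bm\omega_1=\bm e_1$ is known. Let $\Q_0\subset\Q$ consist of the laws under which the first predictor is standard normal and independent of the others. Put $\Theta=\{\bm\beta:\|\bm\beta\|_0\le s,\ \|\bm\beta\|_2\le1\}$.

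An interval $\CI$ for $\beta_1^*$, which may depend on $F$, is \emph{honest} if
\[
\liminf_{n\to\infty}\inf_{\Q\times\Theta}\P(\beta_1^*\in\CI)\ge1-\alpha.
\]
It \emph{attains the variance $V$} if
\[
\sup_{\Q_0\times\Theta}\P\big(|\CI|>2z\sqrt{V/n}\big)\to0.
\]
Thus coverage is required over the whole model, while length is assessed only at favorable designs. Let $\Vs$ be the infimum of the variances attained by honest intervals, and let $\Vp$ be the infimum over honest polynomial-time intervals. Here polynomial time means computable by circuits of size $n^{O(1)}$ from the data written with $n^{O(1)}$ binary digits.

\begin{itemize}
\item[(C1)] $n^2\le p\le n^C$ for some $C$, and $\E\log(1+|\epsilon|)<\infty$.
\item[(C2)] (Planted clique hypothesis.) Let $\kappa\le N^{1/2-c}$ for a fixed $c>0$, with $N\to\infty$. Consider the random graph $G(N,1/2)$, and the same graph with a clique planted on a uniformly random set of $\kappa$ vertices. For any sequence of polynomial-size circuits, the acceptance probabilities under the two laws differ by $o(1)$.
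\end{itemize}
The logarithmic moment in (C1) only ensures that the data can be written down. Assumption (C2) is the circuit form of the usual hypothesis; see Hirahara and Shimizu (2024) for equivalences among variants of that hypothesis.

\begin{theorem}\label{main}
Suppose (A2), (A3) and (C1) hold with $m\ge2$. Then:
\begin{itemize}
\item[(i)] $\Vs=B_{m-1}$;
\item[(ii)] $\Vp\le B_m$, and under (C2), $\Vp=B_m$.
\end{itemize}
Both upper bounds are achieved by procedures that do not use $F$.
\end{theorem}

The interval of Theorem \ref{boot} has variance factor $B_m$ throughout $\Q$. Under (C2), $B_m$ is therefore also the exact minimax variance over $\Q$ among polynomial-time procedures. For $m=1$, Theorem \ref{boot} and the classical parametric bound give $\Vs=\Vp=1/\I$.

The theorem has a simple explanation. The initial estimator errs by about $r=\sqrt{s/n}$ in an unknown sparse direction $\bm v$. The first predictor is uncorrelated with the others, but it may still be correlated with the $l$th power of their projection on $\bm v$. A correlation of size $\tau$ produces a bias of order $\tau r^l\,\E\psi^{(l)}(\epsilon)$. Exhaustive search over sparse directions can certify that $\tau\lesssim r$, which makes the $m$th term negligible. In polynomial time one cannot exclude even $\tau=n^{-c}$, for arbitrarily small $c$. The $m$th term must then be removed through the score, and this costs $B_m-B_{m-1}$.

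The gap widens when unlabeled data are available, because they sharpen the certificate but do not make the search tractable.

\begin{theorem}\label{unlab}
In the setting of Theorem \ref{main}, suppose that $n_u=\lfloor n^\nu\rfloor$ further independent copies of $\bm X_i$ are observed without responses, where $3\gamma-1<\nu<2\gamma$. Then $\Vs=1/\I$, while $\Vp=B_m$ under (C2).
\end{theorem}

\subsection{Asymptotic relative efficiency}

Under (C2), the best ARE relative to least squares that a polynomial-time method can have is $\mathrm{Var}(\epsilon)/B_m$. The next result evaluates it for standard error laws.

\begin{corollary}\label{cor1}
\begin{itemize}
\item[(i)] For standard Gumbel errors, $B_k=\sum_{l\le k}l^{-2}$.
\item[(ii)] For standard logistic errors, $B_k=4\sum_{l\le2\lceil k/2\rceil}(-1)^{l-1}l^{-2}$.
\item[(iii)] For standard Cauchy errors, $B_1=B_2=2$ and $B_3=B_4=12/5$.
\item[(iv)] For Gumbel, logistic and all Student $t$ errors, $B_k\uparrow\mathrm{Var}(\epsilon)\in(0,\infty]$ as $k\to\infty$.
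\end{itemize}
\end{corollary}

\begin{table}[h]\centering\small
\caption{The pair $(\Vs,\Vp)$ under (C2), and the common limit as $\gamma\to1$.}\label{tab}
\begin{tabular}{lccccc}\toprule
$\gamma$&$(0,1/2)$&$(1/2,2/3)$&$(2/3,3/4)$&$(3/4,4/5)$&limit\\\midrule
General&$(B_1,B_1)$&$(B_1,B_2)$&$(B_2,B_3)$&$(B_3,B_4)$&$\sup_kB_k$\\
Gumbel&$(1,1)$&$(1,1.25)$&$(1.25,1.36)$&$(1.36,1.42)$&$\pi^2/6$\\
Logistic&$(3,3)$&$(3,3)$&$(3,3.19)$&$(3.19,3.19)$&$\pi^2/3$\\
Cauchy&$(2,2)$&$(2,2)$&$(2,2.4)$&$(2.4,2.4)$&$\infty$\\\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} shows the first few values. For Gumbel errors the gap is strict for every $m\ge2$. For logistic errors, Wilcoxon rank regression has variance factor $3$, and no honest polynomial-time interval retains this once $\gamma>2/3$. For Cauchy errors, the ratio $\Vp/\Vs$ in Theorem \ref{unlab} tends to infinity as $\gamma\to1$. The last corollary needs no computational hypothesis.

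\begin{corollary}\label{cor2}
Suppose (C1) holds and $s=n^{1-o(1)}$. For the error laws in Corollary \ref{cor1}(iv), $\Vs\ge\mathrm{Var}(\epsilon)$. In particular, for Student errors with at most two degrees of freedom, no honest interval attains a finite variance.
\end{corollary}

\section{Conclusions and discussions}\label{sec4}

In this paper, we have found the exact efficiency bounds for a sparse regression coefficient under sub-Gaussian predictors, with and without a polynomial time constraint. The polynomial-time bound is attained by a reweighted convoluted rank procedure that also gives simultaneous intervals.

Several questions remain open. Firstly, we have not treated the boundary exponents $\gamma=m/(m+1)$, or lower bounds for $p<n^2$. Secondly, the designs used for $\Vp$ have a known first row of $\mathbf\Omega$, but a vanishing unknown spike among the other predictors. We have not proved the computational bound when all of $\mathbf\Sigma$ is known, although the lower bound on $\Vs$ holds already for $\mathbf\Sigma=\mathbf I$. Lastly, if length is assessed at the worst design in $\Q$ and time is unrestricted, our results only place the optimal variance between $B_{m-1}$ and $B_m$.

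\appendix
\section*{Supplementary Material}

\section{Proofs of the upper bounds}

In this section, ``with high probability'' means with probability tending to one, uniformly in $\bm\beta^*$ and the predictor law. Put
\[
\bm\delta=\bm\beta^*-\widehat{\bm\beta},\qquad r=\Lambda^2\sqrt{s\log p/n}=n^{-(1-\gamma)/2+o(1)}.
\]
By (A3), $r^{m+1}\le n^{-1/2-c}$ for large $n$.

\begin{lemma}\label{lpilot}
We have $\|\bm\delta\|_0\le2s$, and $\|\bm\delta\|_2\le r$ with high probability.
\end{lemma}
\begin{proof}
Let $\mathcal L(\bm d)$ be the loss in \eqref{pilot} at $\bm\beta^*+\bm d$ minus its value at $\bm\beta^*$. Its mean is $\E R\{(\bm X_1-\bm X_2)^\top\bm d\}$, where $R(t)=\E\{L_1(\epsilon_1-\epsilon_2-t)-L_1(\epsilon_1-\epsilon_2)\}$. Here $R(0)=R'(0)=0$ by symmetry, and $R''$ is continuous and positive. Thus $R\ge0$ and $R(t)\ge c_Tt^2$ on each interval $[-T,T]$. Taking $T$ large and using (A1) gives $\E\mathcal L(\bm d)\ge c_0\|\bm d\|_2^2$ for $\|\bm d\|_2\le1$.

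Let $\varrho=4\lambda\sqrt s/c_0$ and $\mathcal K=\{\|\bm d\|_2\le\varrho,\ \|\bm d\|_1\le4\sqrt s\varrho\}$. Write the U-statistic as an average of i.i.d.\ averages over disjoint pairs. Since $L_1$ is 1-Lipschitz, symmetrization and contraction give
\[
\E\sup_{\mathcal K}|\mathcal L-\E\mathcal L|\le C\sqrt s\varrho\sqrt{\log p/n_1}=o(\lambda\sqrt s\varrho).
\]
Also $\|\bm\beta^*+\bm d\|_1-\|\bm\beta^*\|_1\ge\|\bm d\|_1-2\sqrt s\|\bm d\|_2$. With high probability, the increment of the objective on $\mathcal K$ is therefore at least $c_0\|\bm d\|_2^2+\lambda\|\bm d\|_1-3\lambda\sqrt s\varrho$. On the boundary of $\mathcal K$ this is at least $\lambda\sqrt s\varrho>0$. By convexity the minimizer lies in $\bm\beta^*+\mathcal K$. Retaining its $s$ largest entries at most doubles the error, and $2\varrho\le r$ for large $n$.
\end{proof}

Below, $(\bm X,\epsilon)$ is a fresh observation, and expectations over it are conditional on $\D_1,\D_2$. Fix $k\le m$, and put $U=\bm X^\top\bm\delta$ and $M(u)=\E\widehat\psi_k(\epsilon+u)$. The derivatives of $M$ up to order $m+1$ are bounded by $\Lambda$.

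\begin{lemma}\label{lscore}
With high probability, $|\E M^{(l)}(U)-\mathbf1\{l=1\}|\le\eta:=\Lambda^3/\sqrt n$ for $1\le l\le k$. Moreover, $\widehat V_k=\int\widehat\psi_k^2\,dF\to B_k$ in probability.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be the linear span of the $u_l$. Every $\psi\in\mathcal C$ can be approximated by members of $\mathcal T$ in $L^2(F)$, together with its first $k$ derivatives. To see this, first cut $\psi$ off smoothly. Then smooth it with bandwidth $h$, which gives $\frac12\int L_h'(\cdot-t)\psi'(t)\,dt$, and take Riemann sums.

The functionals $\psi\mapsto\E\psi^{(l)}(\epsilon)$, $1\le l\le k$, are linearly independent on $\mathcal C$. Indeed, testing a linear relation on $e^{\mathrm iux}$ gives $\sum_la_l(\mathrm iu)^l\E e^{\mathrm iu\epsilon}=0$, and the characteristic function is nonzero near zero. Hence $B_k<\infty$, and there are $\psi_1,\ldots,\psi_k\in\mathcal T$ with $\E\psi_i^{(l)}(\epsilon)=\mathbf1\{i=l\}$. Correcting approximants by these functions shows that \eqref{Bk} is unchanged when $\mathcal C$ is replaced by $\mathcal T$.

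Condition on $\D_1$ and apply Hoeffding's inequality to the derivatives and pairwise products of $u_0,\ldots,u_\Lambda$. With high probability, uniformly over $\mathcal T_n$, the empirical means of $\psi^{(l)}(\widehat\epsilon_i)$ are within $\eta$ of $\E\psi^{(l)}(\epsilon+U)$. The empirical means of $\psi^2(\widehat\epsilon_i)$ are within $\Lambda\eta$ of $\E\psi^2(\epsilon+U)$. Deleting $U$ changes these expectations by $O(\Lambda^2r)=o(1)$.

Take a fixed, nearly optimal $\psi\in\mathcal T$ in \eqref{Bk}. Adding $o_p(1)$ multiples of the $\psi_i$ makes it feasible in \eqref{score}. This proves the first claim and shows $\widehat V_k\le B_k+o_p(1)$. Conversely, adding $o_p(1)$ multiples of the $\psi_i$ to $\widehat\psi_k$ makes it feasible in \eqref{Bk}, so $\widehat V_k\ge B_k-o_p(1)$.
\end{proof}

Define the homogeneous polynomials
\[
P_{jl}(\bm v)=\E\big\{\bm\omega_j^\top\bm X(\bm X^\top\bm v)^l-lv_j(\bm X^\top\bm v)^{l-1}\big\}.
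\]
Note that $P_{j0}=P_{j1}=0$. Let $\Delta$ be the supremum of $|P_{jl}(\bm v)|$ over $j\in\G$, $2\le l\le m$ and $2s$-sparse unit vectors $\bm v$. By (A1), $\Delta\le C$.

\begin{lemma}\label{lbias}
With high probability,
\[
\max_{j\in\G}\big|\E\{\widehat{\bm\omega}_j^\top\bm XM(U)\}-\delta_j\big|\le C\big(\Lambda r^{k+1}\Delta+\Lambda r^{m+1}+\eta r+\Lambda a_nr\big).
\]
\end{lemma}
\begin{proof}
For $2\le l\le k$, Taylor's formula gives
\[
\E M^{(l)}(U)=M^{(l)}(0)+\sum_{i=l+1}^kM^{(i)}(0)\frac{\E U^{i-l}}{(i-l)!}+O(\Lambda r^{k+1-l}).
\]
By Lemma \ref{lscore} and downward induction on $l$, we get $|M^{(l)}(0)|\le C(\Lambda r^{k+1-l}+\eta)$. For $k<l\le m$ we use $|M^{(l)}(0)|\le\Lambda$. Expanding $M$ and $M'$ at zero,
\[
\E\{\bm\omega_j^\top\bm XM(U)\}-\delta_j\E M'(U)=\sum_{l=2}^m\frac{M^{(l)}(0)}{l!}P_{jl}(\bm\delta)+O(\Lambda r^{m+1}),
\]
and $|P_{jl}(\bm\delta)|\le\Delta r^l$. Next, $|\delta_j\{\E M'(U)-1\}|\le\eta r$. Finally, since $\E\bm X=\bm0$, replacing $\bm\omega_j$ by $\widehat{\bm\omega}_j$ costs $|\E[(\widehat{\bm\omega}_j-\bm\omega_j)^\top\bm X\{M(U)-M(0)\}]|\le C\Lambda a_nr$.
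\end{proof}

\begin{proof}[Proof of Theorems \ref{bahadur} and \ref{boot}]
For $k=m$, the bound in Lemma \ref{lbias} is $O(n^{-1/2-c})$. Given $\D_1,\D_2$, the variables $\xi_{ij}-\bm\omega_j^\top\bm X_i\widehat\psi_k(\epsilon_i)$ are i.i.d.\ over $i\in\D_3$. Their mean is $\E\{\widehat{\bm\omega}_j^\top\bm XM(U)\}$, and their sub-exponential norm is at most $C\Lambda(r+a_n)$. Bernstein's inequality and a union bound over $j$ give the representation. Lemma \ref{lscore} gives the limit of $\widehat V_m$.

For Theorem \ref{boot} we use three facts from Chernozhukov et al.\ (2015, 2017). They concern max-norms of centered vectors in $\R^d$ whose coordinate variances lie in $[c,C]$.
\begin{itemize}
\item[(a)] A normalized sum of $n$ i.i.d.\ vectors with coordinate sub-Gaussian norms $O(\Lambda)$ is within Kolmogorov distance $C\{\Lambda^6\log^7(dn)/n\}^{1/6}$ of its Gaussian analogue.
\item[(b)] Two Gaussian vectors whose covariances differ entrywise by at most $x\le1$ are within distance $Cx^{1/3}\log^{2/3}(ed/x)$.
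\item[(c)] For a Gaussian vector, an interval of length $x$ has probability at most $Cx\sqrt{\log(ed)}$.
\end{itemize}
The leading term of the representation has conditional covariance $\widehat V_m\mathbf\Omega/n_3$, and $\widehat V_m\to B_m>0$. So (a) and (c) give the first approximation. The conditional covariance of $\bm\xi_i$ is within $C\Lambda^2(r+a_n)$ of $\widehat V_m\mathbf\Omega$ entrywise. By Bernstein's inequality, the sample covariance is within $n^{-c}$ of it. So (b) gives the second approximation. The claims on coverage and length follow.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{unlab}]
Take $\G=\{1\}$ and $\widehat{\bm\omega}_1=\bm e_1$. Then $Q_{1-\alpha}$ is $z$ times a sample standard deviation. The programs \eqref{pilot} and \eqref{score} are convex, and the preceding proofs tolerate exponentially small numerical errors. Hence $\Vp\le B_m$.

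For $\Vs$ we estimate $\Delta$ from $n_*$ predictor vectors. In Theorem \ref{main} these are the $n_*=n_2$ vectors of $\D_2$, and we put $k=m-1$. In Theorem \ref{unlab} they are the $n_*=n_u$ unlabeled vectors, and we put $k=1$. In both cases, for a small enough $\iota>0$,
\begin{equation}\label{cert}
r^{k+1}\zeta\le n^{-1/2-c},\qquad\text{where }\zeta=n^\iota\sqrt{s/n_*}.
\end{equation}
In the first case this is $(m+1)(1-\gamma)>1$, and in the second it is $\nu>3\gamma-1$.

For each support of size $2s$, take a $1/(2m)$-net of the unit sphere. The union of these nets has at most $(Cp)^{2s}$ points. On the unit ball, the gradient of a homogeneous polynomial of degree $l$ has norm at most $l$ times the supremum of the polynomial (Kellogg, 1928). Hence $\Delta$ is at most twice the corresponding maximum over the nets.

Estimate each $P_{1l}(\bm v)$ on the nets by a median of $Cs\log p$ block means. The summands have bounded variance, so by Chebyshev's and Hoeffding's inequalities all errors are at most $C\sqrt{s\log p/n_*}=o(\zeta)$ with high probability. Report the interval of order $k$ if all estimates are at most $\zeta$ in absolute value. Otherwise report the interval of order $m$.

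With high probability, order $k$ is chosen only if $\Delta\le3\zeta$. Then Lemma \ref{lbias} and \eqref{cert} bound the bias by $O(n^{-1/2-c})$, and the previous proof applies with $k$ in place of $m$. The choice does not involve $\D_3$, so the interval is honest. On $\Q_0$, Stein's identity in the first predictor gives $\Delta=0$. Order $k$ is then chosen with high probability, and $\Vs\le B_k$.
\end{proof}

\section{Two lemmas for the lower bounds}

We write $T$ for the first predictor. Fix a smooth probability density $\chi$ supported in $[-1,1]$. Let $\pi$ be a fixed symmetric sub-Gaussian law that dominates a positive multiple of Lebesgue measure on $[-1,1]$. Fix $k\ge1$, and let $\rho\to0$ with
\[
\tau:=n^{-1/2}\rho^{-k}\to0.
\]
For $t\in\R$, put $\theta=t/\sqrt n$. Given a bounded odd function $g$ and constants $c_2,\ldots,c_k$, let $T\sim N(0,1)$ and
\begin{equation}\label{family}
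A\mid T\ \sim\ \pi(da)+\theta g(T)\sum_{l=2}^kc_l(-\rho)^{-l}\chi^{(l)}(a)\,da,\qquad Y^\circ=\theta T+\rho A+\epsilon,
\end{equation}
with $\epsilon\sim F$ independent of $(T,A)$.

For large $n$ this is a probability law, and $(T,A)$ has density $1+O(\tau)$ with respect to $N(0,1)\otimes\pi$. The marginal law of $A$ is $\pi$, because $g$ is odd. Also $\E(A\mid T)=0$, because $\int a\chi^{(l)}(a)\,da=0$ for $l\ge2$. At $t=0$, $A$ and $T$ are independent. Let $R_t$ be the law of $n$ copies of $(T,Y^\circ)$, together with any independent randomness whose law is free of $t$.

\begin{lemma}\label{llan}
For each $V<B_k$ there are $g$ and $c_2,\ldots,c_k$ for which no interval satisfies both
\[
\liminf_nR_t(\theta\in\CI)\ge1-\alpha\ \text{ for all }t,\qquad R_0\big(|\CI|>2z\sqrt{V/n}\big)\to0.
\]
\end{lemma}
\begin{proof}
Consider the subspace of $\mathcal C$ on which $\E\psi^{(l)}(\epsilon)=0$ for $2\le l\le k$. There $|\E\psi'(\epsilon)|\le B_k^{-1/2}\|\psi\|_{L^2(F)}$. Hence there is a nonzero $u^*\in L^2(F)$ with $\int u^{*2}dF\le1/B_k$ and $\int u^*\psi\,dF=\E\psi'(\epsilon)$ on the subspace. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Since $\E\psi'(\epsilon)=-\int\psi f'$, the function $w=u^*+f'/f$ satisfies
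\[
\int w\psi\,dF=\sum_{l=2}^kc_l\E\psi^{(l)}(\epsilon),\qquad\psi\in\mathcal C,
\]
for some constants $c_l$. We use these constants in \eqref{family}.

For a law $\upsilon$, let $\upsilon_\rho$ be its image under multiplication by $\rho$. Put $f_\rho=f*\pi_\rho$ and $w_\rho=\{(wf)*\chi_\rho\}/f_\rho$. Integrating by parts in $a$ shows that $(T,Y^\circ)$ has density
\[
p_\theta(x,y)=\phi(x)f_\rho(y-\theta x)\{1+\theta g(x)w_\rho(y-\theta x)\}.
\]
By the density bound following \eqref{family}, $\theta gw_\rho=O(\tau)$ uniformly.

If $u\in L^2(F)$ and $\upsilon\le C\pi$ is a probability law, then
\begin{equation}\label{l2}
\{(uf)*\upsilon_\rho\}/\sqrt{f_\rho}\to u\sqrt f\quad\text{in }L^2(\R).
\end{equation}
Indeed, by Cauchy--Schwarz the square of the left side is at most $C(u^2f)*\upsilon_\rho$, which converges in $L^1$ to $Cu^2f$. The left side also converges locally in measure, so generalized dominated convergence applies.

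Use \eqref{l2} with $(u,\upsilon)=(f'/f,\pi)$ and with $(u,\upsilon)=(w,\chi)$. By continuity of translation in $L^2$,
\[
\sqrt n\big(\sqrt{p_\theta}-\sqrt{p_0}\big)\to\frac t2\Big\{-x\frac{f'}f(y)+g(x)w(y)\Big\}\sqrt{\phi(x)f(y)}\quad\text{in }L^2(\R^2).
\]
Also $p_0\to\phi\otimes f$ in $L^1$. This is differentiability in quadratic mean along the array. As in Theorem 7.2 of van der Vaart (1998), $(R_t)$ is locally asymptotically normal, with information
\[
J_g=\E\{-Tf'(\epsilon)/f(\epsilon)+g(T)w(\epsilon)\}^2.
\]
As $g$ tends to the identity in $L^2(\phi)$, $J_g\to\int u^{*2}dF$. Choose $g$ with $0<J_g<1/V$.

Suppose an interval had both properties. By contiguity, the length bound holds under every $R_t$. Its midpoint $\widehat\theta$ then satisfies $\limsup_nR_t(\sqrt n|\widehat\theta-\theta|>z\sqrt V)\le\alpha$ for every $t$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) says that the supremum over $t$ of these upper limits is at least $\P\{|N(0,1/J_g)|>z\sqrt V\}$. This exceeds $\alpha$, a contradiction.
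\end{proof}

The next lemma shows that a weak sparse direction is statistically invisible. It uses the truncated second moment method, as in Ingster et al.\ (2010).

\begin{lemma}\label{lhide}
Let $U\sim N(0,1)$, and let $O$ have conditional density $p(o\mid u)$ given $U=u$. Suppose that $p(o\mid\cdot)$ is bounded and locally absolutely continuous, and that the Fisher information for $u$ is at most $J$ at every $u$.

Let $S$ be a uniformly random $\kappa$-subset of $\{1,\ldots,p'\}$, and put $\bm v=\bm1_S/\sqrt\kappa$. Given $S$, draw $n$ independent pairs with $\bm Z_i\sim N(\bm0,\mathbf I_{p'})$ and $O_i\mid\bm Z_i\sim p(\cdot\mid\bm v^\top\bm Z_i)$. Suppose $\kappa\to\infty$, $nJ=o(\kappa)$ and $\kappa^2=o(p')$. Then the law of the sample, averaged over $S$, is within $o(1)$ in total variation of the law $R$ under which the $O_i$ and $\bm Z_i$ are independent with the same marginals.
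\end{lemma}
\begin{proof}
Let $\ell(u,o)=p(o\mid u)/p(o)$. Given $S$, the likelihood ratio with respect to $R$ is $L_S=\prod_i\ell(\bm v^\top\bm Z_i,O_i)$. Let $h_l$ be the orthonormal Hermite polynomials. Gaussian integration by parts gives
\[
\E\{h_l(U)\mid O\}=l^{-1/2}\E\{h_{l-1}(U)\,\partial_u\log p(O\mid U)\mid O\},\qquad l\ge1.
\]
Hence $\lambda_l:=\E[\E\{h_l(U)\mid O\}]^2\le J$. For two supports with overlap $j\le\kappa/2$, Mehler's formula yields
\[
\E_RL_SL_{S'}=\Big\{1+\sum_{l\ge1}\lambda_l(j/\kappa)^l\Big\}^n\le e^{2nJj/\kappa}\le e^{2j}.
\]

The Gaussian logarithmic Sobolev inequality gives $\E\log\ell(U,O)\le J/2$. Under the law with support $S$, we thus have $\E(\log L_S)_+\le nJ/2+1=o(\kappa)$. So $\widetilde L_S=L_S\mathbf1\{L_S\le e^\kappa\}$ satisfies $\E_R\widetilde L_S\to1$. For $j>\kappa/2$, we have $\E_R\widetilde L_S\widetilde L_{S'}\le e^\kappa\le e^{2j}$. Therefore
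\[
\E_R(\E_S\widetilde L_S)^2\le\E e^{2|S\cap S'|}\le(1+e^2\kappa/p')^\kappa\to1.
\]
It follows that $\E_S\widetilde L_S\to1$ in $L^2(R)$, and hence $\E_SL_S\to1$ in $L^1(R)$.
\end{proof}

\section{Proof of the statistical lower bounds}

The bound $\Vs\ge1/\I$ is the classical one in the submodel $\bm X\sim N(\bm0,\mathbf I)$, $\bm\beta^*=\theta\bm e_1$. Unlabeled data carry no information there. This settles the lower bound on $\Vs$ in Theorem \ref{unlab}.

For Theorem \ref{main}(i), let $k=m-1$ and $V<B_k$, and take $g$ and the $c_l$ from Lemma \ref{llan}. Put $\kappa=\lfloor s/3\rfloor$, $\pi=N(0,1)$ and $\rho=n^{-\iota}\sqrt{s/n}$. Since $\gamma>(m-1)/m$, a small $\iota>0$ gives
\[
n\tau^2=\rho^{-2(m-1)}=o(\kappa),\qquad n\rho^2=o(\kappa).
\]
In particular $\tau\to0$.

For $\bm v=\bm1_S/\sqrt\kappa\in\R^{p-1}$, let $\bm X=(T,\bm Z)$, where $\bm Z=A\bm v+(\mathbf I-\bm v\bm v^\top)\bm\Gamma$ and $\bm\Gamma$ is an independent standard normal vector. Let $\bm\beta^*=(\theta,\rho\bm v)$, so that $Y=Y^\circ$. The law of $\bm X$ has mean zero, covariance $\mathbf I$, and density $1+O(\tau)$ with respect to $N(\bm0,\mathbf I)$. It therefore belongs to $\Q$ for large $n$, and to $\Q_0$ when $t=0$.

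Marginally $\bm Z$ is standard normal. Given $A=u$, the density of $O=(T,Y)$ is
\[
\phi(x)\{1+g(x)b(u)\}f(y-\theta x-\rho u),
\]
where $b$ and $b'$ are uniformly $O(\tau)$. The Fisher information for $u$ is thus $O(\tau^2+\rho^2)$. By Lemma \ref{lhide}, averaging over $S$ gives a law within $o(1)$ of $R_t$, with $\bm Z$ as the independent randomness. An honest interval attaining $V$ would then contradict Lemma \ref{llan}. Hence $\Vs\ge B_{m-1}$. \qed

\section{Proof of the computational lower bounds}

We prove $\Vp\ge B_m$ in Theorems \ref{main} and \ref{unlab} together, with $n_u=0$ in the former. Fix $V<B_m$, and take $g$ and the $c_l$ from Lemma \ref{llan} with $k=m$. For a small $\iota>0$, put
\[
\sigma=n^{-\iota},\quad\kappa=\lfloor s/3\rfloor,\quad N=\lfloor\kappa^2n^\iota\rfloor,\quad h=\sigma\sqrt{s/n},\quad b_1=\sigma^2h,\quad\rho=\sigma b_1.
\]
Since $(m-1)/m<\gamma<1$, we can choose $\iota$ so that $\tau=n^{-1/2}\rho^{-m}\to0$ and $N=o(n^2)$. Since $\gamma>1/2$ and $\nu<2\gamma$, we also have $n+n_u\le N$ for large $n$. Fix an odd integer $d\ge3/\iota$.

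\medskip\noindent\emph{Step 1: the law $\pi$.}
Let $\mathcal M\subset\R^{d-1}$ be the set of moment vectors $(\E x^2,\ldots,\E x^d)$ of laws on $[-1,1]$. The moment vector of the uniform law is interior to $\mathcal M$, as one sees by perturbing its density by small polynomials.

Let $x_0$ be uniform on $[-1,1]$, and let $\Pi_0$ be an independent Poisson variable with mean one. The central moments $\mu_j=\E(\Pi_0-1)^j$ are positive for $j\ge2$. Let $\pi$ be the law of $x_0(\Pi_0-1)$ conditional on $\Pi_0\le n_0$. For a large fixed $n_0$,
\begin{equation}\label{interior}
\Big(\mu_j^{-1}\int a^j\,\pi(da)\Big)_{2\le j\le d}\ \text{ lies in the interior of }\mathcal M.
\end{equation}
This $\pi$ is symmetric and boundedly supported. It dominates a multiple of Lebesgue measure on $[-1,1]$.

\medskip\noindent\emph{Step 2: the regression models.}
Draw $(T,A)$ from \eqref{family}, and put $W=A+G_1$ with an independent $G_1\sim N(0,1)$. Let $\bm v\in\R^N$ and $\bm v'\in\R^{p-1-N}$ be normalized indicators of independent uniformly random $\kappa$-sets. With independent standard normal vectors $\bm\Gamma$ and $\bm Z'$, define
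\[
\bm Z=\sigma W\bm v+\bm\Gamma,\qquad\bm X=(T,\bm Z,\bm Z'),\qquad\bm\beta^*=(\theta,b_1\bm v,b_2\bm v'),
\]
where $b_2^2=h^2+b_1^2(1+\sigma^{-2})$.

The vector $\bm X$ is centered, and $T$ is uncorrelated with $(\bm Z,\bm Z')$ because $\E(A\mid T)=0$. The covariance of $\bm Z$ is $\mathbf I+O(\sigma^2)\bm v\bm v^\top\succeq\mathbf I$. Moreover, $\bm X$ differs by a vector of norm $O(\sigma)$ from a Gaussian vector whose covariance tends to $\mathbf I$ in operator norm. So for large $n$ the design is in $\Q$, it is in $\Q_0$ when $t=0$, and $\bm\beta^*\in\Theta$. Let $P_t$ be the law of the data, averaged over $\bm v$ and $\bm v'$.

Fix $\bm v$ and apply Lemma \ref{lhide} to $\bm v'$, with $O=(T,\bm Z,Y)$ and $J=b_2^2\I=O(\sigma^2s/n)$. Up to total variation $o(1)$, we may take $\bm Z'$ independent of everything else, and replace $b_2\bm v'^\top\bm Z'$ in $Y$ by an independent $N(0,b_2^2)$ variable.

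Put $G_0=\bm v^\top\bm\Gamma$. The variable $G_1/\sigma-G_0$ is Gaussian and uncorrelated with $\sigma G_1+G_0$, so it is independent of $(T,\bm Z)$. We may therefore realize the $N(0,b_2^2)$ variable as $b_1(G_1/\sigma-G_0)+hG_2$, with a new standard normal $G_2$. The terms in $G_0$ then cancel in $Y$, and we obtain
\begin{equation}\label{target}
Y=Y^\circ+h_1G_1+hG_2,\qquad\bm Z=\sigma W\bm v+\bm\Gamma,\qquad\bm\Gamma\text{ independent of }(T,W,Y),
\end{equation}
where $h_1=b_1(\sigma+\sigma^{-1})=O(\sigma h)$.

Let $R_t'$ be the law of the data when $(T,Y)$ is as in \eqref{target} and all other predictors are independent standard normals. This is a randomization of $R_t$ that does not depend on $t$. We will show that polynomial-size circuits cannot distinguish $P_t$ from $R_t'$.

\medskip\noindent\emph{Step 3: the conditional law of $W$.}
Let $\mathcal F_i$ be generated by $(T_i,Y_i)$ for a labeled observation, and by $T_i$ for an unlabeled one. Put $\bar W_i=\E(W_i\mid\mathcal F_i)$, which vanishes for unlabeled observations. Let $W^0$ have law $\pi*N(0,1)$. We claim that
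\begin{equation}\label{post}
\max_i\max_{j\le d+1}\big|\E(W_i^j\mid\mathcal F_i)-\E(W^0)^j\big|=o_p(1),\qquad\sum_i\bar W_i^2=o_p(\kappa).
\end{equation}

For the first claim, $\E(W^j\mid T)=\E(W^0)^j+O(\tau)$ uniformly. Put $D=W^j-\E(W^j\mid T)$, $y=(\rho A+h_1G_1)/h$ and $\omega=y+G_2$. Given $T$, the variable $y$ has sub-Gaussian norm $O(\sigma)$. By Bayes' formula,
\[
\E(D\mid T,\omega=a)=\frac{\E(De^{ay-y^2/2}\mid T)}{\E(e^{ay-y^2/2}\mid T)}=O(\sigma\log n)\qquad\text{for }|a|\le\log n.
\]
Also $\P(|\omega|>\log n)\le Ce^{-c\log^2n}$. So $\E(D\mid T,\omega)$ has $L^q$ norm $O(\sigma\log n)$ for each fixed $q$. Since $Y=\theta T+h\omega+\epsilon$ with $\epsilon$ independent, Jensen's inequality gives the same bound for $\E(D\mid T,Y)$. Markov's inequality with a large $q$ and a union bound prove the first claim.

For the second claim, integration by parts gives $\E(G_1\mid T,Y)=-h_1\E\{f'(\epsilon)/f(\epsilon)\mid T,Y\}$, whose second moment is at most $h_1^2\I$. To treat $A$, compare the law of $(T,A,Y)$ with the law in which $A$ and $Y$ are conditionally independent given $T$. Any two translates of $F$ at distance $x$ satisfy $\int(\sqrt{f(\cdot-x)}-\sqrt f)^2\le\I x^2/4$. By convexity and data processing, the two laws are within Hellinger distance $C\rho$.

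Let $\varphi=\E(A\mid T,Y)$. The mean of $A\varphi$ is $\E\varphi^2$ under the first law and zero under the second. As $A$ is bounded, Cauchy--Schwarz gives $\E\varphi^2\le C\rho(\E\varphi^2)^{1/2}$. Hence $\E\sum_i\bar W_i^2\le Cn(h_1^2+\rho^2)=o(\kappa)$, which proves \eqref{post}.

\medskip\noindent\emph{Step 4: from a graph to a Gaussian matrix.}
This step follows Brennan et al.\ (2018). Put $\mu=1/(\sqrt2\log N)$. Let $q_1$ be the $N(\sqrt2\mu,1)$ density conditioned on values at most $(\log N)/4$, and put $q_0=2\phi-q_1$. For large $N$ we have $q_1\le2\phi$, so $q_0$ is a density.

Given a graph on $N$ vertices, for $i<j$ draw $E_{ij}$ from $q_1$ if $ij$ is an edge and from $q_0$ otherwise. Outside a planted clique, $E_{ij}$ is exactly standard normal. Inside it, the law of $E_{ij}$ is within $e^{-c\log^2N}$ of $N(\sqrt2\mu,1)$. With new standard normals $E_{ij}'$, put
\[
M_{ij}=(E_{ij}+E_{ij}')/\sqrt2,\qquad M_{ji}=(E_{ij}-E_{ij}')/\sqrt2,\qquad M_{ii}=E_{ii}'.
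\]
Finally, permute the rows of $\mathbf M$ uniformly at random.

If there is no planted clique, $\mathbf M$ has independent standard normal entries. Suppose a clique is planted on $S$, and let $K$ be the image of $S$ under the permutation. Up to total variation $o(1)$, $\mathbf M$ is standard Gaussian noise plus $\mu\bm1_K\bm1_S^\top$, except that the mean is missing on a uniformly random perfect matching between $K$ and $S$. Restoring those entries costs a chi-square divergence
\[
\E e^{\mu^2\mathrm{Fix}}-1\le\exp(e^{\mu^2}-1)-1\to0,
\]
where $\mathrm{Fix}$ is the number of fixed points of a random permutation of $\kappa$ elements. We may thus assume that $\mathbf M$ equals $\mu\bm1_K\bm1_S^\top$ plus standard Gaussian noise.

\medskip\noindent\emph{Step 5: from the matrix to regression data.}
Independently of the graph, generate all $T_i$, and the $Y_i$ of the labeled observations, according to \eqref{target}. Let $\Pi\sim\mathrm{Bin}(\kappa,1/\kappa)$, and note that $\E(\Pi-1)^j\to\mu_j$. Let $\mathrm{He}_j$ be the monic Hermite polynomials, so that $\E\,\mathrm{He}_j(a+G)=a^j$ for $G\sim N(0,1)$.

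By \eqref{interior} and \eqref{post}, with probability tending to one we can draw conditionally independent $x_i\in[-1,1]$ such that
\begin{equation}\label{match}
\E(x_i^j\mid\mathcal F_i)\,\E(\Pi-1)^j=\E\{\mathrm{He}_j(W_i-\bar W_i)\mid\mathcal F_i\},\qquad2\le j\le d.
\end{equation}
With independent $G_{il}\sim N(0,1)$ and $\zeta_{il}\sim\mathrm{Bernoulli}(1/\kappa)$, define the $(n+n_u)\times N$ matrix
\[
H_{il}=\sigma\Big\{\frac{\bar W_i}\kappa+\frac{G_{il}}{\sqrt\kappa}+x_i\Big(\zeta_{il}-\frac1\kappa\Big)\Big\}.
\]

The three terms in braces define three matrices. The first has operator norm $(N\sum\bar W_i^2)^{1/2}/\kappa=o_p(\sqrt{N/\kappa})$, by \eqref{post}. The second has norm $O_p(\sqrt{N/\kappa})$, because $n+n_u\le N$. The third has norm $O_p(\sqrt{N\log N/\kappa})$, by the matrix Bernstein inequality. Hence, with probability tending to one,
\[
\|\mathbf H\|_{\rm op}\le Cn^{-\iota/2}\sqrt{\kappa\log N}\le\mu\sqrt\kappa.
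\]
On this event, with a new standard Gaussian matrix $\mathbf\Xi$, take the vectors $\bm Z_i$ to be the rows of
\[
\frac{\mathbf H\mathbf M}{\mu\sqrt\kappa}+\Big(\mathbf I-\frac{\mathbf H\mathbf H^\top}{\mu^2\kappa}\Big)^{1/2}\mathbf\Xi.
\]
Append independent standard normal vectors $\bm Z_i'$. If one of the required events fails, use pure noise for the $\bm Z_i$.

Given $\mathbf H$, the noise in the last display has independent standard normal entries. So without a planted clique the output has law $R_t'$.

With a planted clique, $\bm Z_i=(\mathbf H\bm1_K)_i\bm v+\bm\Gamma_i$, where $\bm v=\bm1_S/\sqrt\kappa$. For every $K$ of size $\kappa$,
\[
(\mathbf H\bm1_K)_i=\sigma\widehat W_i,\qquad\widehat W_i=\bar W_i+G_i+x_i(\Pi_i-1),
\]
with independent $G_i\sim N(0,1)$ and $\Pi_i\sim\mathrm{Bin}(\kappa,1/\kappa)$. Given all $\mathcal F_i$, the $\widehat W_i$ are independent. By \eqref{match}, $\widehat W_i$ and $W_i$ have the same first $d$ conditional moments. By \eqref{post}, their moments of order $d+1$ are bounded uniformly in $i$, with probability tending to one.

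Expand $\phi(\cdot-\sigma w)$ to order $d$ in $L^1(\R)$. The conditional laws of $\sigma\widehat W_i+G_0$ and $\sigma W_i+G_0$ are then within $C\sigma^{d+1}$ in total variation. The components of $\bm Z_i$ orthogonal to $\bm v$ have the same law in both cases. Since $(n+n_u)\sigma^{d+1}\to0$, the output is within $o(1)$ of the law \eqref{target}. By Step 2 it is within $o(1)$ of $P_t$.

\medskip\noindent\emph{Step 6: conclusion.}
In Step 4, both candidate values of each $E_{ij}$ can be drawn in advance. All random variables used by the reduction are then independent of the graph. Given these variables, the output is an affine function of the edge indicators. Round its coefficients to sufficiently many, but polynomially many, digits. The predictors have bounded marginal densities, so this changes the digits read by a given procedure with probability $o(1)$.

By averaging, the auxiliary variables can be fixed without reducing the distinguishing advantage. The reduction is therefore a polynomial-size circuit. As $\kappa\le N^{1/2-c}$, Assumption (C2) implies that, for each fixed $t$, any event decided in polynomial time has probabilities under $P_t$ and $R_t'$ that differ by $o(1)$.

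Suppose an honest polynomial-time interval attained $V$. By Step 2,
\[
\liminf_nP_t(\theta\in\CI)\ge1-\alpha\ \text{ for all }t,\qquad P_0\big(|\CI|>2z\sqrt{V/n}\big)\to0.
\]
Both events are decided in polynomial time, so the same statements hold for $R_t'$. This contradicts Lemma \ref{llan}. Hence $\Vp\ge B_m$. \qed

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor1}]
For these densities, $f^{(l)}/f\in L^2(F)$ for all $l$, and $\E\psi^{(l)}(\epsilon)=(-1)^l\int\psi f^{(l)}$. By density of $\mathcal C$, $B_k$ is the least squared norm of a function in $L^2(F)$ that satisfies these $k$ linear constraints. If $\mathrm{Var}(\epsilon)<\infty$, the function $x-\E\epsilon$ satisfies them. In that case $B_k$ is the squared norm of its projection on the span of $f'/f,\ldots,f^{(k)}/f$, and $B_k\le\mathrm{Var}(\epsilon)$.

For (i), reflect so that $e^\epsilon$ is standard exponential. The span consists of the centered polynomials in $e^x$ of degree at most $k$. The coefficient of $\log u$ on the $l$th Laguerre polynomial is $-1/l$, which gives (i).

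For (ii), the span consists of the centered polynomials in $F(x)$ of degree at most $k$. The integral over $[0,1]$ of $\log\{u/(1-u)\}$ against the $l$th shifted Legendre polynomial is $2/\{l(l+1)\}$ for odd $l$ and zero for even $l$. That polynomial has squared norm $1/(2l+1)$. So each odd $l\le k$ contributes $4\{l^{-2}-(l+1)^{-2}\}$, which gives (ii). The limits in (i) and (ii) are $\pi^2/6$ and $\pi^2/3$, the respective variances.

For (iii), write $\epsilon=\tan(\vartheta/2)$ with $\vartheta$ uniform on $(-\pi,\pi)$. Then
\[
f'/f=-\sin\vartheta,\qquad f'''/f=\tfrac32\sin\vartheta+3\sin2\vartheta+\tfrac32\sin3\vartheta,
\]
and the even derivatives are orthogonal to both. Thus $1/B_1=1/B_2=1/2$, and $1/B_3=1/B_4=1/2-(3/4)^2/(27/4)=5/12$.

It remains to prove (iv) for Student errors. Suppose $B_\infty=\sup_kB_k<\infty$. A weak limit point $\psi$ of the minimizers has $\int\psi^2dF\le B_\infty$ and satisfies all the constraints. On a strip around the real axis, $u\mapsto f(x-u)$ is analytic and $|f(x-u)|\le C(1+|u|)^Cf(x)$. Hence $u\mapsto\int\psi(x)f(x-u)\,dx$ is analytic, and the constraints force it to equal $u+a$ for a constant $a$.

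The characteristic function of $F$ is positive, and smooth away from zero. Let $\varphi$ be a Schwartz function whose Fourier transform is compactly supported away from zero. Then $\varphi=f*\varphi_1$ for another such function $\varphi_1$, and
\[
\int\psi\varphi=\int(u+a)\varphi_1(u)\,du=0.
\]
So the tempered distribution $\psi$ has Fourier transform supported at zero, and $\psi$ is a polynomial. Its mean under translation is $u+a$, so $\psi(x)=x+\text{const}$. Thus $\mathrm{Var}(\epsilon)\le B_\infty$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
For each fixed $\gamma<1$, the parameter space eventually contains the one with sparsity $\lfloor n^\gamma\rfloor$. Theorem \ref{main}(i) therefore gives $\Vs\ge B_k$ for every $k$. Now apply Corollary \ref{cor1}(iv).
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

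Bellec, P. C., Shen, Y. and Zhang, C.-H. (2022). Asymptotic normality of robust M-estimators with convex penalty. \emph{Electron. J. Stat.} 16.

Berthet, Q. and Rigollet, P. (2013). Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. \emph{Sankhy\=a} 8.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

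Cai, L., Guo, X., Lian, H. and Zhu, L. (2024). Statistical inference for high-dimensional convoluted rank regression. arXiv:2405.14652.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.} 45.

Cai, T. T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

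Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Gao, C., Ma, Z. and Zhou, H. H. (2017). Sparse CCA: adaptive estimation and computational barriers. \emph{Ann. Statist.} 45.

Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. \emph{STOC}.

Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4.

Jankov\'a, J. and van de Geer, S. (2018). Semiparametric efficiency bounds for high-dimensional models. \emph{Ann. Statist.} 46.

Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.} 46.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Kellogg, O. D. (1928). On bounded polynomials in several variables. \emph{Math. Z.} 27.

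Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. \emph{Electron. J. Stat.} 15.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. \emph{ICML}.

Tu, J., Wu, S., Zhang, Y. and Zhou, W.-X. (2026). Generalized rank regression. arXiv:2605.23318.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wang, L., Peng, B., Bradic, J., Li, R. and Wu, Y. (2020). A tuning-free robust and efficient approach to high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 115.

Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

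Yan, Y., Wang, X. and Zhang, R. (2023). Confidence intervals and hypothesis testing for high-dimensional quantile regression: convolution smoothing and debiasing. \emph{J. Mach. Learn. Res.} 24.

Zhou, L., Wang, B. and Zou, H. (2024). Sparse convoluted rank regression in high dimensions. \emph{J. Amer. Statist. Assoc.} 119.
\par}

\end{document}
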